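# The critical mass for escaping quality collapse in a large attention economy model with anonymous payouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms observe who views what, but seldom whether it was worth viewing. In the attention economy model of Chujyo et al., where providers are paid per view, quality collapses when selective viewing is too costly, and collapse is locally stable even when it is not. Here we determine how much of this failure can be removed by redesigning payouts. We consider all anonymous rules that divide the existing revenue into nonnegative payments using only $T$ periods of view records. There are $m\to\infty$ providers and $n$ consumers, with $m\le n\le m^{O(1)}$, $T=o(\log m)$, and costs proportional to revenue per head. We construct a rule under which learning from any fixed interior strategy shares leads to nearly the largest share of high-quality content that the revenue can finance. Collapse nevertheless remains stable under every rule. The smallest group of providers and consumers that can escape it under an optimal rule has size

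$$(1+o(1))\,\frac{(\sqrt{\log m}+\sqrt{\log n})^2}{T\log(1/\sigma)},$$

where $\sigma$ is attention capacity. Pay-per-view requires a group of order $m$. For fixed $T$, and assuming the planted clique conjecture, the best polynomial-time rules require $m^{1/2+o(1)}$.

**Keywords:** Attention economy · Evolutionary dynamics · Platform design · Planted clique

## Introduction

High-quality content depends on two costly activities: someone must produce it, and someone must look for it. Chujyo, Okada, Yamamoto, Lim and Toriumi [1] model this dependence as an evolutionary game between providers and consumers with limited attention. They find that collapse, in which nobody does either, is always locally stable. It is the only stable equilibrium when

$$m\sigma(1-\sigma)b<c_A,\tag{1}$$

where $b$ is the extra benefit of a high-quality item and $c_A$ is the cost of searching. The reward per view does not appear in (1). They conclude that a platform must first improve its audience's ability to discriminate, and only then adjust incentives.

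Their motivating question is how platform design can prevent the loss of quality. Their analysis, however, covers a single design, payment per view. This leaves open what a platform that cannot judge quality could achieve with the same revenue and the same data, and whether it could recover after a collapse.

Work on creator incentives studies how rewards and exposure affect production [2–4]. Work on peer prediction shows that agreement among evaluators can be used to pay for unverifiable effort [5, 6], and agreement can also identify reliable raters [7]. Peer prediction mechanisms retain uninformative equilibria [8, 9]. Their basins of attraction have been compared numerically under replicator dynamics [10], and audits can make log-linear learning select truthful reports [11]. To our knowledge, the smallest basin attainable over all anonymous, budget-limited rules has not been determined.

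We solve this problem asymptotically for the finite-population game underlying [1]. When high-quality items are scarce, every selective consumer views all of them. The two groups therefore leave a complete bipartite subgraph in an otherwise random view record. Detecting such planted structures is a well-studied problem [12, 13], but detection results do not settle the incentive question. A platform can give its whole revenue to one provider. An advantage of order $1/m$ in the chance of winning then pays for effort, and so small an advantage is compatible with the failure of every test.

Our main technical result is that any anonymous rule that creates a meaningful incentive can be converted into a reliable test for a smaller planted problem. This gives a sharp lower bound on the group needed to escape collapse, and a much larger conditional bound for polynomial-time rules. We match both with explicit rules, which sustain quality even when (1) holds. The reduction adapts the embedding method that Hirahara and Shimizu developed for hardness amplification [14, 15]; see also [16]. Planted subgraphs were used earlier to study asymmetric information in financial markets [17].

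## Results

### Attention economy model with general payouts

Each of $m$ providers makes one item per period. Strategy $H$ makes a high-quality item at cost $c_H$, and strategy $L$ makes a low-quality item at no cost.

Each of $n$ consumers views $s=\sigma m$ items per period, where $s$ is an integer. A passive consumer ($P$) chooses them uniformly. An active consumer ($A$) pays $c_A$ and chooses uniformly among the $s$-sets containing as many high-quality items as possible. Choices are independent across consumers and periods. A high-quality item is worth $b$ more to a consumer than a low-quality one.

The state is $(j,k)$, the numbers of high-effort providers and active consumers. *Collapse* is the state $(0,0)$.

The platform earns $r$ per view, hence $R=rns$ per period. It observes who viewed whose items over a window of $T$ periods, during which strategies are fixed. A **payout rule** maps this record to per-period payments to providers and consumers, subject to two conditions:

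1. Payments are nonnegative and sum to at most $R$.
2. The rule is anonymous: relabelling providers or consumers relabels their expected payments.

A rule may be randomized and may depend on the parameters. It does not observe quality, strategies or the state. It is **efficient** if one randomized polynomial-time algorithm computes it for all population sizes.

Agents compare expected payoffs. A switch of strategy is *imitative* if the new strategy is in use and currently earns strictly more. It is *profitable* if it strictly raises the switching agent's own payoff. A **learning process** is a Markov chain on states in which at most one agent switches per step, every switch is imitative or profitable, and every switch that is both has positive probability. This includes better-reply learning and the proportional imitation that underlies the replicator equation of [1].

The **critical mass** of a rule is the least $j+k$ over states from which some learning process has positive probability of never reaching collapse.

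**Standing assumptions.** The quantities $\sigma\in(0,1)$, $r$, $b$, $c_H/n$ and $c_A/m$ are fixed and positive. We let $m\to\infty$ with $m\le n\le m^C$ for a fixed $C$, and $1\le T=o(\log m)$. This scaling preserves the ratios that determine the regimes of [1], so all three regimes are included.

We write

$$\alpha=\frac{\log n}{T\log(1/\sigma)},\qquad \beta=\frac{\log m}{T\log(1/\sigma)},\qquad K^*=(\sqrt\alpha+\sqrt\beta)^2,$$

$$\bar x=\min\left\{1,\frac{rn\sigma}{c_H}\right\},\qquad M=\lceil\sqrt m\,\log^2n\rceil .$$

Both $\alpha$ and $\beta$ tend to infinity and are $O(\log m)$. The share $\bar x$ is the most that revenue can finance: if $j>\bar xm$, high-effort providers make a loss under every rule.

### Sustaining quality in all three regimes

**Theorem 1.** *There is a payout rule, giving consumers at most a fraction $2/\log n$ of revenue, with the following property. Fix $\varepsilon\in(0,\bar x)$ and let $m$ be large. From every state with*

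$$\frac{\alpha}{j}+\frac{\beta}{k}\le1-\varepsilon,\qquad j\le m-M,\tag{2}$$

*every learning process almost surely satisfies, from some time on,*

$$\bar x-\varepsilon\le j/m\le\bar x.\tag{3}$$

Any fixed initial shares $j/m,\,k/n\in(0,1)$ satisfy (2) for large $m$. The rule uses neither $b$ nor $c_A$, and it works when (1) holds. In particular, if $rn\sigma\ge c_H$, nearly all content becomes high quality.

### The unavoidable basin of collapse

The curve in (2) cannot be improved by any rule for groups of subpolynomial size. We use the convention $1/0=\infty$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for large $m$ and every payout rule. From every state with*

$$\frac{\alpha}{j}+\frac{\beta}{k}\ge1+\varepsilon,\qquad j,k\le m^{\delta},\tag{4}$$

*every learning process almost surely ends in collapse.*

By the Cauchy–Schwarz inequality, $(j+k)(\alpha/j+\beta/k)\ge K^*$, with equality when $j:k=\sqrt\alpha:\sqrt\beta$. Theorems 1 and 2 therefore give our main conclusion.

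**Corollary.** *The minimum critical mass over all payout rules is $(1+o(1))K^*$.*

For $m=n$ and $T=1$, this is $(4+o(1))\log_{1/\sigma}n$ agents, about half of them providers.

### Polynomial-time payouts

The rule of Theorem 1 searches over many subsets of agents. Under a standard hypothesis, no efficient rule can match it.

**Planted clique conjecture** [18, 19]. *Fix $\lambda\in(0,1)$ and $\gamma>0$. No randomized polynomial-time algorithm distinguishes the random graph $G(N,\lambda)$ from the same graph with a clique added on a uniformly random set of $\lceil N^{1/2-\gamma}\rceil$ vertices, with both error probabilities at most $1/3$, for infinitely many $N$.*

**Theorem 3.**

*(a) There is an efficient rule such that, for fixed $\varepsilon\in(0,\bar x)$ and large $m$, the conclusion of Theorem 1 holds from every state with $M\le j\le m-M$ and $k\ge(1+\varepsilon)\beta$.*

*(b) Assume the planted clique conjecture and let $T$ be fixed. For every efficient rule, fixed $\delta>0$ and large $m$, every learning process started with $j,k\le m^{1/2-\delta}$ almost surely ends in collapse.*

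**Table 1.** Critical mass under the standing assumptions.

| Payout rules | Smallest critical mass | Further assumptions |
|---|---|---|
| Pay-per-view | At least a constant times $m$ | None |
| Efficient rules | $m^{1/2+o(1)}$ | Fixed $T$ and the planted clique conjecture, for the lower bound |
| All rules | $(1+o(1))K^*$ | None |

### Long-run selection and policy implications

Occasional errors remove the dependence on initial conditions. Suppose that at each step, with probability $\mu$, a uniformly chosen agent switches strategy. Otherwise the learning process takes a step.

**Theorem 4.** *Fix $\varepsilon\in(0,\bar x)$, a sufficiently large $m$ and a learning process, and let $\mu\to0$.*

*(a) Under the rule of Theorem 1, the stationary probability of (3) tends to one. The expected time to reach (3) from any state is $O(\mu^{-(1+\varepsilon)K^*})$.*

*(b) Under every rule, the expected time to reach (3) from collapse is at least a positive constant times $\mu^{-(1-\varepsilon)K^*}$.*

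These results separate two roles of platform design. Revenue determines how much quality can be sustained. The information in the view record determines how hard it is to get started. Since $K^*$ contains none of $r,b,c_H,c_A$, multiplying the budget by a constant leaves the optimal critical mass unchanged to leading order. Doubling the observation window halves it. Scarcer attention also lowers it, because coincident views become stronger evidence of selection.

## Discussion

The threshold (1) persists under every rule that pays only providers. It disappears once a vanishing fraction of revenue goes to consumers whose choices reveal quality. What survives every payout design is a small basin of collapse, whose boundary is set by statistical detectability and, for efficient rules, by computation.

The results are asymptotic, and the rules have not been tuned for realistic population sizes. As in [1], agents respond to expected payoffs, active consumers recognize quality perfectly, and each population has two strategies. We do not treat fake accounts or coordination on cheap signals unrelated to quality, which is a known weakness of payments based on agreement [9]. The lower bounds do not cover platforms that appoint particular users as judges, audit content, alter what users are shown, or observe fixed strategies for order $\log m$ periods or more.

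## Materials and Methods

### Payoffs and direction of learning

Let $w_H,w_L,w_A,w_P$ be the expected payments to an agent of each strategy at $(j,k)$, defined when that strategy is in use. Omitting a benefit common to all consumers,

$$\pi_H=w_H-c_H,\quad \pi_L=w_L,\quad \pi_A=w_A+b\min(j,s)-c_A,\quad \pi_P=w_P+b\sigma j .$$

Anonymity and the budget give

$$w_H\le \frac Rj,\qquad w_L\le \frac R{m-j},\qquad w_P\le \frac R{n-k}.\tag{5}$$

Our scaling gives $c_H\asymp R/m$ and $c_A\asymp R/n\asymp m$.

Say that $H$ is *favoured* at $(j,k)$ if $\pi_H(j',k)>\pi_L(j'',k)$ for all $j'\in\{j,j+1\}$ and $j''\in\{j-1,j\}$ for which both sides are defined. Then $j$ cannot fall, and if $0<j<m$ it rises with positive probability. Say that $L$ is favoured if all these inequalities are reversed. The definitions for $A$ and $P$ are the same, with $k$ varying.

Under pay-per-view, consumers receive nothing and

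$$w_H=r\left[\sigma(n-k)+k\min\left(1,\frac sj\right)\right],\qquad w_L=r\left[\sigma(n-k)+k\,\frac{(s-j)_+}{m-j}\right].$$

These reproduce the payoffs of [1] with $x=j/m$ and $y=k/n$. Here $L$ is favoured if $rk<c_H$, and $P$ is favoured if $bj<c_A$. This proves the first row of Table 1.

More generally, suppose that a rule pays only providers and (1) holds. Since $\min(j,s)-\sigma j\le m\sigma(1-\sigma)$, strategy $P$ is favoured everywhere. Once $k=0$, views are independent of effort, so $L$ is favoured too.

### The payout rules

Put $B=\bar xmc_H\le R$, $\eta=1/\log n$ and $\Lambda=\lceil\log^2n\rceil$. Note that $B\asymp R$.

**Jury prize.** A consumer belongs to the *jury* if, in the first period, she shares more than $\sigma s+\sqrt m\log n$ viewed items with some other consumer. If the jury is nonempty, its members split $\eta B$ equally. The *winners*, the providers with the most jury views over the window, then split $(1-3\eta)B$ equally.

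**Block prize.** A *block* is a set $S$ of consumers and a set $U$ of providers such that every member of $S$ viewed every member of $U$ in all $T$ periods. It is *significant* if

$$1\le|S|,|U|\le\Lambda,\qquad \frac{\alpha}{|U|}+\frac{\beta}{|S|}\le1 .$$

If significant blocks exist, one is chosen uniformly. Its consumers split $\eta B$ equally, and its providers split another $\eta B$ equally.

Theorem 1 uses both prizes. Theorem 3(a) uses only the jury prize, which is efficient. Both rules are anonymous. Each pays at most $2\eta B$ to consumers and at most $(1-2\eta)B$ to providers.

# Supplementary Materials

Let $\mathcal H$ and $\mathcal A$ be the sets of high-effort providers and active consumers. All asymptotic estimates are uniform over the states under consideration.

## A. Convergence to High Quality

### A.1 Recipients of the two prizes

**Lemma 1.** *Fix $\varepsilon>0$. Suppose $M/2\le j\le m-M/2$ and $k\ge(1+\varepsilon/2)\beta$. With probability $1-o(1)$, the jury equals $\mathcal A$ and every winner belongs to $\mathcal H$.*

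*Proof.* Two consumers, at least one of them passive, share $\sigma s$ items on average in the first period. For two active consumers, the mean exceeds $\sigma s$ by

$$j+\frac{(s-j)^2}{m-j}-\frac{s^2}{m}=\frac{j(m-s)^2}{m(m-j)}\ge(1-\sigma)^2j\qquad\text{if }j\le s,$$

$$\frac{s^2}{j}-\frac{s^2}{m}\ge\sigma^2(m-j)\qquad\text{if }j\ge s.$$

In both cases the excess is greater than $2\sqrt m\log n$ for large $m$.

Each overlap is a constant plus a hypergeometric variable with at most $m$ draws. By Hoeffding's inequality [20], it deviates from its mean by $\sqrt m\log n$ or more with probability at most $2e^{-2\log^2n}$. Since $k\ge2$, a union bound over pairs shows that the jury is $\mathcal A$ with probability $1-o(1)$.

If $j\ge s$, active consumers view only $\mathcal H$, so the claim about winners follows. If $j<s$, each provider in $\mathcal H$ receives the maximum possible number $kT$ of active views. A given low-effort provider does so with probability at most $\sigma^{kT}$. Finally, $m\sigma^{kT}=m^{1-k/\beta}\le m^{-\varepsilon/2}$. ∎

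**Lemma 2.** *Suppose $j\le s$ and $\alpha/\min(j,\Lambda)+\beta/\min(k,\Lambda)\le1$. For large $m$, the block prize gives*

$$w_H\ge\frac{\eta B}{2\Lambda j},\qquad w_A\ge\frac{\eta B}{2\Lambda k}.$$

*Proof.* Every active consumer views all of $\mathcal H$, so a significant block exists.

Consider sets $S,U$ of significant sizes $a,d$ with $S\cap\mathcal A=\emptyset$ or $U\cap\mathcal H=\emptyset$. In each period, each member of $S$ views all of $U$ with probability at most $\sigma^d$. For an active member this uses $(s-j)/(m-j)\le\sigma$. Thus $(S,U)$ is a block with probability at most $\sigma^{Tad}$.

Significance implies $n^am^d\sigma^{Tad}\le1$, $a\ge\beta$ and $d\ge\alpha$. The expected number of significant blocks that miss $\mathcal A$ or $\mathcal H$ is therefore at most

$$\sum_{a\ge\beta,\ d\ge\alpha}\frac1{a!\,d!}=o(1).$$

So with probability at least $1/2$, the chosen block contains a member of $\mathcal H$ and a member of $\mathcal A$. Each receives at least $\eta B/\Lambda$. Symmetry within $\mathcal H$ and within $\mathcal A$ gives the bounds. ∎

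### A.2 Proof of Theorems 1 and 3(a)

Define

$$\mathcal R=\left\{(j,k):\ \frac{\alpha}{\min(j,\Lambda)}+\frac{\beta}{\min(k,\Lambda)}\le1-\frac\varepsilon2,\quad j\le m-M\right\}.$$

Because $\alpha,\beta=o(\Lambda)$, this set contains all states satisfying (2). Its states have $k\ge(1+\varepsilon/2)\beta$. Put

$$j_-=\lceil(\bar x-\varepsilon)m\rceil,\qquad j_+=\lfloor(1-2\eta)\bar xm\rfloor+1,\qquad k_-=\lfloor n/\log^4n\rfloor .$$

For large $m$,

$$\Lambda+M<j_-<j_+\le\min(\bar xm,\ m-2M),\qquad \Lambda+M<k_-<n/2.\tag{6}$$

**(i) In $\mathcal R$, $H$ is favoured when $j\le j_-$.** Let $j'\in\{j,j+1\}$ and $j''\in\{j-1,j\}$.

If $j<M$, Lemma 2 gives

$$w_H(j',k)\ge\frac{\eta B}{2\Lambda M}\asymp\frac Rm\cdot\frac{\sqrt m}{\log^5n}.$$

This exceeds $c_H+w_L(j'',k)$, which is $O(R/m)$ by (5).

If $M\le j\le j_-$, Lemma 1 gives

$$w_H(j',k)\ge(1-o(1))\frac{B}{j_-+1}=(1-o(1))\frac{\bar x}{\bar x-\varepsilon}\,c_H .$$

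It also shows that low-effort providers receive $o(B)$ in total expected payment. There are at least $\varepsilon m-1$ of them, so $w_L(j'',k)=o(c_H)$. Again $H$ is favoured.

**(ii) In every state with $j\ge j_+$, $L$ is favoured.** For $j'\ge j_+$ we have $w_H(j',k)\le(1-2\eta)B/j_+<c_H$, while $\pi_L\ge0$ always.

**(iii) In $\mathcal R$, $A$ is favoured when $k\le k_-$.** Apply Lemma 2 if $j<M$, and Lemma 1 otherwise. For $k'\in\{k,k+1\}$,

$$w_A(j,k')\ge\frac{\eta B}{2\Lambda(k_-+1)}\asymp\frac Rn\log n .$$

The cost $c_A$ and the relevant values of $w_P$ are $O(R/n)$. Also $\min(j,s)\ge\sigma j$. This proves (iii).

Within $\mathcal R$, then, $j$ can fall only when it exceeds $j_-$, and $k$ can fall only when it exceeds $k_-$. Moreover, $j$ can rise only when it is below $j_+$. By (6), the process never leaves $\mathcal R$.

Its $\ell^1$ distance to

$$\Omega=\{j_-\le j\le j_+,\ k\ge k_-\}$$

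never increases. When that distance is positive, it decreases with positive probability. The state space is finite, so the process almost surely enters $\Omega$ and stays there. States in $\Omega$ satisfy (3), which proves Theorem 1.

For Theorem 3(a), replace $\mathcal R$ by $\{M\le j\le m-M,\ k\ge(1+\varepsilon)\beta\}$. The same argument applies and never uses the block prize. ∎

## B. From Payments to Statistical Tests

### B.1 Independent entries

Fix $\tau\in(0,\sigma)$ and put $\lambda=\tau^T$. Let $Z$ be an $n\times m$ binary matrix. We identify consumers with its rows and providers with its columns, and call both *lines*. Under $\mathbb P$, the entries are independent Bernoulli($\lambda$). Under $\mathbb Q$, the entries in $\mathcal A\times\mathcal H$ are instead set to one.

We turn $Z$ into a view record in two steps.

1. Replace each one by $T$ ones. Replace each zero by $T$ independent Bernoulli($\tau$) bits conditioned not to be all ones. This gives $T$ matrices whose unplanted entries are independent Bernoulli($\tau$).
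2. In each row of each matrix, add ones in uniformly random empty positions until there are $s$ ones. Declare failure if some row already has more than $s$.

For $j\le\sqrt m$, failure has probability at most $nTe^{-cm}$ for some $c>0$. Conditional on success, the rows are independent, and by symmetry each is a uniform $s$-set containing its planted entries. Thus $\mathbb Q$ produces exactly the view law at $(j,k)$, and $\mathbb P$ produces the view law at collapse.

Given a rule, normalize payments by dividing by $R/m$ for providers and by $R/n$ for consumers. Let $f_v(Z)$ be the expected normalized payment of agent $v$ given $Z$, counting zero on failure. The budget and anonymity imply

$$0\le f_v\le n,\qquad \mathbb E_{\mathbb P}f_v\le1 .$$

Moreover, $f_v$ is invariant under all row and column permutations that fix $v$. Define

$$\Delta(j,k)=\max_v\left|\mathbb E_{\mathbb Q}f_v-\mathbb E_{\mathbb P}f_v\right| .$$

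Up to an $o(1)$ error, this is the largest change in an expected normalized payment between collapse and $(j,k)$. It is zero if $jk=0$.

### B.2 The amplification result

Fix $\delta>0$. Let $W$ be the corner formed by the first $n'$ rows and first $m'$ columns, where

$$1\le n'\le nm^{-\delta},\qquad 1\le m'\le m^{1-\delta}.$$

Let $G$ be the restriction of $Z$ to $W$, and set

$$D(G)=\max_v\left|\mathbb E_{\mathbb P}[f_v\mid G]-\mathbb E_{\mathbb P}f_v\right| .$$

**Proposition 3.** *Fix $\xi,\kappa>0$. The following hold uniformly over rules and corners.*

*(a) $\mathbb P(D>\xi)\le m^{-\kappa}$ for large $m$.*

*(b) If $\emptyset\ne\mathcal A\times\mathcal H\subseteq W$ and $\Delta(j,k)\ge6\xi$, then $\mathbb Q(D\ge3\xi)=1-o(1)$.*

*Proof.* Put $p=2m^{-\delta}$, so that $n'/(n-1)\le p$ and $m'/(m-1)\le p$.

**(a)** Fix $v$ and write $f=f_v$. Expand $f$ in the orthonormal basis

$$\chi_F=\prod_{e\in F}\frac{Z_e-\lambda}{\sqrt{\lambda(1-\lambda)}},$$

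indexed by sets $F$ of cells. Conditioning on $G$ keeps exactly the terms with $F\subseteq W$.

Let $\widetilde W$ be the image of $W$ under uniformly random row and column permutations that fix $v$. A nonempty set $F$ meeting $a$ rows and $d$ columns meets at least $a+d-1\ge\sqrt{ad}\ge\sqrt{|F|}$ lines other than $v$. Hence $\Pr(F\subseteq\widetilde W)\le p^{\sqrt{|F|}}$. The coefficients $\hat f(F)$ are invariant under these permutations. Averaging gives, for each $i\ge1$,

$$\sum_{F\subseteq W,\ |F|=i}\hat f(F)^2\le p^{\sqrt i}\sum_{|F|=i}\hat f(F)^2.\tag{7}$$

Fix an integer $d_0$. Write $\mathbb E[f\mid G]-\mathbb Ef=g+h$, where $g$ contains the terms of degrees $1,\dots,d_0$ and $h$ contains the rest. Since $\|f\|_2^2\le n$, inequality (7) gives

$$\mathbb P(|h|>\xi/2)\le4\xi^{-2}\,n\,p^{\sqrt{d_0}}.\tag{8}$$

To bound $g$, we use hypercontractivity [21, Theorem 10.21]. For $q>2$, every polynomial $u$ of degree at most $d_0$ in independent Bernoulli($\lambda$) variables satisfies

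$$\|u\|_q\le\Gamma\|u\|_2,\qquad \Gamma=\left(\frac{q}{\min(\lambda,1-\lambda)}\right)^{d_0/2}.$$

Take $q=\log n$. Because $T=o(\log m)$, we have $\Gamma=m^{o(1)}$. Also

$$\|f\|_{q/(q-1)}\le\|f\|_\infty^{1/q}\,\|f\|_1^{1-1/q}\le e .$$

Let $f_0$ be the part of $f$ of degree at most $d_0$. Hölder's inequality gives

$$\|f_0\|_2^2=\langle f,f_0\rangle\le e\|f_0\|_q\le e\Gamma\|f_0\|_2,$$

so $\|f_0\|_2\le e\Gamma$. By (7), $\|g\|_2\le e\Gamma\sqrt p$. Therefore $\|g\|_q\le e\Gamma^2\sqrt p\le m^{-\delta/3}$ for large $m$, and

$$\mathbb P(|g|>\xi/2)\le\left(2m^{-\delta/3}/\xi\right)^{\log n}.\tag{9}$$

Sum (8) and (9) over the $m+n\le2m^C$ agents. Choosing $d_0$ large in terms of $C,\delta,\kappa$ proves (a).

**(b)** The mean $\mathbb E_{\mathbb Q}f_v$ depends only on the strategy of $v$. We may therefore choose an agent $v$ attaining $\Delta$ who either belongs to $\mathcal A\cup\mathcal H$ or has a line disjoint from $W$. Put $\omega=\mathbb E_{\mathbb Q}f_v$.

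The laws $\mathbb P$ and $\mathbb Q$ are product measures that agree outside $W$, so they give the same conditional expectation $\mathbb E[f_v\mid G]$. We claim that

$$\mathbb E_{\mathbb Q}\left|\mathbb E[f_v\mid G]-\omega\right|\le o(1)\,(1+\omega).\tag{10}$$

This is immediate if $\omega=0$. Otherwise, let $\nu$ have density $f_v/\omega$ with respect to $\mathbb Q$. Its relative entropy satisfies $\mathrm{KL}(\nu\|\mathbb Q)\le\log(n/\omega)$.

Now let $\widetilde W$ be the image of $W$ under uniformly random row and column permutations that fix $v$ and every member of $\mathcal A\cup\mathcal H$. These permutations preserve both $\nu$ and $\mathbb Q$. Every unplanted cell lies in a passive row or a low-effort column. If that line is $v$, the cell is never in $\widetilde W$. Otherwise it is in $\widetilde W$ with probability at most $p$.

We next apply Shearer's entropy argument. Order the unplanted cells, and put

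$$I_e=\mathbb E_\nu\,\mathrm{KL}\big(\nu(Z_e\in\cdot\mid\text{earlier cells})\,\big\|\,\mathrm{Bernoulli}(\lambda)\big).$$

Planted cells are constant under both laws, so the chain rule gives $\sum_eI_e=\mathrm{KL}(\nu\|\mathbb Q)$. By convexity, conditioning on fewer earlier cells cannot increase $I_e$. Writing subscripts for marginals, we obtain

$$\mathrm{KL}(\nu_W\|\mathbb Q_W)=\mathbb E\,\mathrm{KL}(\nu_{\widetilde W}\|\mathbb Q_{\widetilde W})\le\mathbb E\sum_{e\in\widetilde W}I_e\le p\log(n/\omega).$$

The density of $\nu_W$ with respect to $\mathbb Q_W$ is $\mathbb E[f_v\mid G]/\omega$. By Pinsker's inequality, the left side of (10) is at most

$$\omega\sqrt{2p\log(n/\omega)}\le\sqrt{2p}\,\big(1+\omega\sqrt{\log n}\big).$$

This proves (10).

Finally, $1+\omega\le2+\Delta=O(\Delta)$, because $\Delta\ge6\xi$. By Markov's inequality, $|\mathbb E[f_v\mid G]-\omega|\le\Delta/2$ with probability $1-o(1)$. On this event, $D\ge\Delta/2\ge3\xi$. ∎

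## C. The Basin of Collapse

### C.1 Small payment differences force collapse

**Lemma 4.** *Let $\mathcal T$ be a set of states with $j,k\le\sqrt m-1$ that is closed under decreasing either coordinate. Suppose $\Delta=o(1)$ uniformly on $\mathcal T$ and on the states one switch away from it. Then, for large $m$, both $L$ and $P$ are favoured throughout $\mathcal T$, and every learning process started there almost surely ends in collapse.*

*Proof.* All relevant provider payments equal $w_L(0,0)+o(R/m)$, while $c_H\asymp R/m$. So $L$ is favoured. All relevant consumer payments equal $w_P(0,0)+o(R/n)$, and the viewing gain from search is at most $bj=o(c_A)$. So $P$ is favoured.

Neither coordinate can rise, and each positive coordinate falls with positive probability. ∎

### C.2 Proof of Theorem 2

Choose $\theta<1$ with $\theta(1+\varepsilon/2)>1$, and set

$$\tau=\sigma^{\theta(1+\varepsilon/2)}<\sigma,\qquad \delta=(1-\theta)/4 .$$

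Let $\mathcal T$ be the set of states satisfying (4). For large $m$, these states and their neighbours satisfy

$$\frac\alpha j+\frac\beta k\ge1+\frac\varepsilon2,\qquad j,k\le2m^\delta.\tag{11}$$

Indeed, when $j$ rises by one, either $\alpha/(j+1)\ge2$, or $j+1>\alpha/2\to\infty$ and the first term changes by a factor $1-o(1)$. The same holds for $k$. By Lemma 4, it suffices to prove $\Delta=o(1)$ uniformly over rules and over states satisfying (11) with $j,k\ge1$.

Take $n'=\lfloor n^{1-\delta}\rfloor$ and $m'=\lfloor m^{1-\delta}\rfloor$. Let $\overline{\mathbb Q}$ be the law of $G$ when $\mathcal A$ and $\mathcal H$ are chosen uniformly among the rows and columns of $W$. We use the standard second-moment calculation for planted submatrices [12, 13]. If $a$ and $d$ are the row and column overlaps of two independent choices, then

$$1+\chi^2(\overline{\mathbb Q}\,\|\,\mathbb P_W)=\mathbb E\,\lambda^{-ad}.$$

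The overlaps are independent. They take given values $a$ and $d$ with probabilities at most $(k^2/n')^a$ and $(j^2/m')^d$.

For $1\le a\le k$ and $1\le d\le j$, inequality (11) implies $(1+\varepsilon/2)ad\le a\alpha+d\beta$. Hence $\lambda^{-ad}\le n^{\theta a}m^{\theta d}$, and

$$\chi^2\le\sum_{a\ge1}\left(\frac{k^2n^\theta}{n'}\right)^a\ \sum_{d\ge1}\left(\frac{j^2m^\theta}{m'}\right)^d=O(n^{-\delta}m^{-\delta}).$$

Thus $\overline{\mathbb Q}$ and $\mathbb P_W$ are at total variation distance $o(1)$.

Suppose that $\Delta\ge6\xi$ for a fixed $\xi>0$ along some sequence of rules and states satisfying (11). Proposition 3(b) applies to every placement of $\mathcal A\times\mathcal H$ in $W$. The event $\{D>\xi\}$ would therefore have probability $1-o(1)$ under $\overline{\mathbb Q}$, and probability $o(1)$ under $\mathbb P_W$ by part (a). This is a contradiction. ∎

### C.3 Proof of Theorem 3(b)

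By decreasing $\delta$, we may assume it is rational and less than $1/2$. Fix a rational $\tau\in(0,\sigma)$. Since $T$ is fixed, so is $\lambda=\tau^T$.

By Lemma 4, it suffices to show that $\Delta=o(1)$ uniformly for $j,k\le2m^{1/2-\delta}$. Suppose instead that, for some rational $\xi>0$ and infinitely many $m$, one such state has $\Delta\ge6\xi$. We construct a planted clique test at edge density $\lambda$.

Given a graph on $N$ vertices, split its vertices into two halves. Run through all admissible $m,n$ with $\lfloor m^{1-\delta}\rfloor=N$, and all $1\le n',m'\le N/2$. For each choice:

1. Let $G$ be the adjacency matrix between the first $n'$ vertices of one half and the first $m'$ vertices of the other.
2. Estimate $D(G)$ with error less than $\xi$.

Accept if any estimate exceeds $2\xi$.

There are polynomially many choices. Each expectation in $D(G)$ is the mean of a variable in $[0,n]$ that can be sampled in polynomial time: fill the unspecified entries of $Z$ at random, form the view record, and run the rule. By Hoeffding's inequality, $n^3$ samples per expectation make all estimates accurate with probability $1-o(1)$. The test therefore runs in time polynomial in $N$.

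If the input is $G(N,\lambda)$, each matrix $G$ has independent Bernoulli($\lambda$) entries. Proposition 3(a), with $\kappa$ large enough for a union bound, shows that the test accepts with probability $o(1)$.

Now take one of the infinitely many $m$ above, with its state $(j,k)$, and let $N=\lfloor m^{1-\delta}\rfloor$. Plant a clique of size $\lceil N^{1/2-\delta/4}\rceil$. For large $m$, this size is at least $m^{1/2-3\delta/4}$. With probability $1-o(1)$, each half therefore contains more than $\max(j,k)$ clique vertices.

On that event, some $n'$ and $m'$ capture exactly $k$ and $j$ clique vertices. They depend only on the clique's location. Conditional on that location, the corresponding $G$ has the law in Proposition 3(b), so the test accepts with probability $1-o(1)$. This contradicts the conjecture with $\gamma=\delta/4$. ∎

## D. Long-Run Selection

### D.1 Proof of Theorem 4(a)

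We use Ellison's radius–coradius theorem [22, Theorem 1]. Consider a union of recurrent classes of the process without errors. Its *basin* is the set of states from which that process reaches it almost surely. Its *radius* is the least number of errors needed to leave the basin, starting from the union. Its *coradius* is the maximum, over all states, of the least number of errors needed to enter the basin.

The theorem states that if the radius exceeds the coradius, then the stationary probability of the union tends to one as $\mu\to0$. Its expected hitting time is then $O(\mu^{-\text{coradius}})$.

Apply this to the recurrent classes contained in $\Omega$. By Section A.2, their basin contains $\mathcal R$. By (6), all states within distance $M$ of $\Omega$ lie in $\mathcal R$, where only errors increase that distance. The radius is thus at least $M$.

From any state, at most one error is needed to obtain $j<m$. By (ii) in Section A.2, the process can then reach $j\le m-M$ without errors. To enter $\mathcal R$, it suffices to raise the coordinates, where necessary, to

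$$j_0=\left\lceil\frac{\sqrt{\alpha K^*}}{1-\varepsilon/2}\right\rceil,\qquad k_0=\left\lceil\frac{\sqrt{\beta K^*}}{1-\varepsilon/2}\right\rceil .$$

Indeed, $j_0,k_0\le\Lambda$ and $\alpha/j_0+\beta/k_0\le1-\varepsilon/2$. For large $m$, the coradius is therefore at most

$$\frac{K^*}{1-\varepsilon/2}+3\le(1+\varepsilon)K^*<M .$$

This proves (a). ∎

### D.2 Proof of Theorem 4(b)

Let $K=\lceil(1-\varepsilon)K^*\rceil$. For large $m$, every state with $j+k\le K$ satisfies (4), by the Cauchy–Schwarz inequality. Section C shows that $L$ and $P$ are favoured at these states under every rule.

On these states, $j+k$ rises with probability at most $\mu$. When it is positive, it falls with probability bounded away from zero as $\mu\to0$. By comparison with a biased random walk, the probability of going from collapse to $j+k=K$ before the next visit to collapse is $O(\mu^K)$. The expected time to reach $j+k=K$ is therefore at least a positive constant times $\mu^{-K}$. Every path from collapse to a state satisfying (3) passes through this level, which proves (b). ∎
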